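# How long can a quantum network with slowly drifting links keep a promise about every pair?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajpal and Mattarock give a delivery rule, or guard, that bounds a user's risk of ever receiving a low-fidelity entangled pair. They handle drifting links by dividing the allowed risk over time. We ask how long any guard can keep such a promise. We assume a fixed network with an exact, monotone fidelity model, in which each round either checks every link or delivers one pair. A link's error rate may rise by at most $g/m$ and fall by at most $h/m$ per round. The guard must be safe under every such drift, and must test at most a fraction $p$ of the rounds when the links are noisy but stable.

As $m\to\infty$, the longest possible run is $e^{(\Lambda+o(1))m}$ rounds. We determine $\Lambda$ exactly, allowing any data-driven routing, in three cases: guards that divide their risk in advance, arbitrary guards when the drift can react to the test record, and arbitrary guards when it cannot. For one link, in the limit of a small fidelity margin, the three exponents are in the ratio
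$$p\;:\;p+g/h\;:\;\big(\sqrt p+\sqrt{1+g/h}\,\big)^2 .$$
This is about $1:11:30$ for $p=0.1$ and $g=h$. Dividing the risk in advance is therefore exponentially wasteful, but no guard in this setting lasts for ever.

## I. Introduction

A user of a quantum network may need every delivered pair to have fidelity at least $\tau$. Rajpal and Mattarock [1] show that tests on a small share of the pairs cannot establish this without assumptions. They then build a guard that does establish it, given a physics model and constant links.

Real links drift. Reference [1] allows for bounded drift by restarting its confidence sequences and giving the $c$-th cycle the risk $6\alpha/(\pi^2c^2)$. The promise then holds at all times, but each cycle needs more evidence than the last. Eventually the guard delivers almost nothing, even if the links have never moved.

Is this a weakness of the union bound, or a limit on every guard? We show that it is both. We call the longest run over which a safe guard can keep its throughput the *lifetime* of the promise, and we compute its exponent in the limit of slow drift (Theorem 1). We give a guard that reaches the exponent and a network that defeats every guard beyond it. Box 1 describes both.

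> **Box 1 | The argument in brief.**
>
> **The danger.** A link degrades past the threshold while its checks happen to look normal. This is unlikely, so harm takes a great many attempts.
>
> **The guard.** A union bound assumes that attempts are made all the time. But a link recovers slowly, so each failed attempt can be observed. If there are enough attempts for one to look unusually good, another will almost certainly look unusually bad first. The guard watches for that record and stops only when it appears.
>
> **The attack.** A stable noisy link also produces unusually bad records, given enough time. From then on, a network can hide its failed attempts among them.

## II. Results

### A. The promise has a finite lifetime, with an exact exponent

The *level* of a link is the probability that one check on it fails. Take first a single link with nominal level $a>0$, whose pairs are bad when the level exceeds $b$, where $a<b<1/2$. Let $d$ be the binary relative entropy and $d_{1+\rho}$ the binary Rényi divergence. Under the assumptions of Sec. V A, the lifetime is $e^{(\Lambda+o(1))m}$, with the following values of $\Lambda$.

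For a *budgeted* guard, which divides its risk over time in advance,
$$\Lambda_{\rm bud}=\frac pg\int_a^b d(a\|x)\,dx .$$

For an arbitrary guard facing an *adaptive* network, which sees past decisions and outcomes,
$$\Lambda_{\rm ad}=\max_{a\le u\le b}\ \inf_{\rho>0}\left[\Big(1+\frac1\rho\Big)\frac pg\int_u^b d(a\|x)\,dx+\frac1h\int_a^u d_{1+\rho}(x\|a)\,dx\right].$$

For an arbitrary guard facing an *oblivious* network, which sees nothing,
$$\Lambda_{\rm ob}=\inf_{\rho>0}\left[\Big(1+\frac1\rho\Big)\frac pg\int_a^b d(a\|x)\,dx+\Big(\frac1g+\frac1h\Big)\int_a^b d_{1+\rho}(x\|a)\,dx\right].$$

In the last two formulas, the first term measures the luck that an attempt needs. The second measures the evidence that a failed attempt leaves. Theorem 1 gives the corresponding formulas for any fixed network and any monotone model.

### B. Dividing the risk in advance loses an exponential factor

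Take nominal fidelity $0.97$, threshold $0.9$, $p=0.1$ and $g=h=1$. With random Pauli checks, $a=0.02$ and $b=1/15$. Evaluating the integrals gives $\Lambda_{\rm bud}\approx4.35\times10^{-5}$, while the choice $u=b$ alone gives $\Lambda_{\rm ad}\ge5.9\times10^{-4}$. To leading order, the optimal lifetime exceeds the thirteenth power of the best budgeted one.

The gap grows when tests are scarce. As $p\to0$, $\Lambda_{\rm bud}$ vanishes and $\Lambda_{\rm ad}$ does not. The optimal guard tests every round once it becomes suspicious, which rarely happens on a stable link.

### C. The speed of recovery decides what can be gained

If links recover almost instantly, an adaptive network erases its failed attempts, and $\Lambda_{\rm ad}$ tends to $\Lambda_{\rm bud}$ (Corollary 1). In that limit the union bound is optimal. If links can only get worse, and the nominal levels leave some margin, the lifetime is infinite for slow enough drift (Proposition 3). The promise expires because links can degrade and then recover.

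## III. Discussion

**What a network can promise.** Under two-sided drift bounds, a promise about every pair at fixed throughput must come with a duration. Its exponent depends on whether the cause of the drift can see the guard's record. For one link with a small margin, in units of $(b-a)^3/[6ga(1-a)]$:

| Guard | Drift | Limiting exponent | Value at $p=0.1$, $g=h$ |
|---|---|---|---|
| Budgeted | Either kind | $p$ | $0.1$ |
| Optimal | Adaptive | $p+g/h$ | $1.1$ |
| Optimal | Oblivious | $(\sqrt p+\sqrt{1+g/h})^2$ | $2.99$ |

**Limitations.** The results are first-order asymptotics for a fixed network, and the corrections may be large at practical $m$. The model is exact and has fixed storage times. The guard is tuned to declared nominal levels, and its throughput is guaranteed only on networks at least that good. A delivery round yields no data, even on unused links. Checks act on single pairs, so collective purity tests [2] lie outside the converse.

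**Outlook.** One open case is a network that sees which rounds are tested but not the outcomes. Another is a network whose unused links can be checked during deliveries.

## IV. Related work

**Certification.** Spot-checking certifies averages over untested pairs without assuming independence [1, 3, 4]. The closest result on individual pairs is the guard of Ref. [1] with its bounded-drift corollary. That corollary uses a one-sided drift model tied to re-alignments, and it has no converse.

**Drifting links.** Reference [5] finds a drift speed limit for profitable certified service under a stochastic drift model. Marcelino, Garcia and Rufino [6] find the smallest detectable drift within one key-distribution block. Mordarski et al. [7] construct learned attacks that exploit drift. These works concern profit, detection and leaked information, whereas our criterion is the risk of even one bad delivery.

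**Borrowed ideas.** Charging the error budget only when the data look bad is the idea of Tian and Ramdas's Adaptive-Spending [8]. Our alarm is an extreme form of it. Switching to full inspection on suspicion goes back to Dodge [9]. The oblivious attack is a sparse mixture, and the square roots in its exponent reflect the detection boundary of Ingster [10] and of Donoho and Jin [11]. An informed party whose actions leave the law of the public record unchanged is familiar from models of insider trading [12].

**What is new.** To our knowledge, the three exponents and their matching bounds are new. There are two main steps. The guard uses the forced recovery of a link to count adaptive attempts. The attack caps the guard's posterior belief in each attempt, and reproduces the stable record exactly while obeying the drift bounds.

## V. Methods

Here we give the formal statements. Appendix A contains the proofs.

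### A. Setting and notation

A user has a finite set $\mathcal P$ of candidate paths over a finite link set $\mathcal E$. In round $t$ the links have levels $x_t\in[0,\frac12]^{\mathcal E}$. For a Werner pair of fidelity $F$ and a random Pauli check, the level is $\frac23(1-F)$.

In each round the guard either *tests*, making one check on every link, or *serves*, delivering one pair over a path of its choice. The *record* lists past decisions, paths and outcomes. Decisions may depend on the record and on private randomness. We assume the following.

- **(A1)** A check on link $e$ in round $t$ fails exactly when $U_{e,t}\le x_{e,t}$. The $U_{e,t}$ are uniform on $[0,1]$, and independent of each other and of all private randomness.
- **(A2)** A pair served over $P$ has fidelity $F_P(x_t)$, where $F_P$ is nonincreasing in each level. Each bad set $B_P=\{x:F_P(x)<\tau\}$ is nonempty.
- **(A3)** $-h_e/m\le x_{e,t+1}-x_{e,t}\le g_e/m$, with fixed $g_e,h_e>0$ and an integer $m$. The initial levels are arbitrary.

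An *adaptive* network chooses $x_t$ from the record before round $t$ and its private randomness. An *oblivious* network uses private randomness alone. The *stable* network has $x_t\equiv a$, for a fixed $a\in(0,\frac12)^{\mathcal E}$.

Fix $p\in(0,1)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. A guard is *safe* against a network if it ever serves a bad pair with probability at most $\alpha$. It *lasts $N$ rounds* if, on the stable network, it tests at most $pN$ of the first $N$ rounds with probability at least $1-\beta$. We consider three classes of guards:

- **ob:** safe against every oblivious network;
- **ad:** safe against every adaptive network;
- **bud:** in class ad, and with $\sum_t\sup\mathbb P(\text{bad pair in round }t)\le m^2$, where the supremum is over oblivious networks.

A guard that assigns worst-case risks summing to $\alpha$ to fixed cycles of $O(m)$ rounds, in the manner of Ref. [1], is in class bud for large $m$. The *lifetime* $N_*(m)$ is the supremum of the $N$ for which some guard of class $*$ lasts $N$ rounds, or $1$ if there is no such $N$.

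### B. The exponents

Define
$$d(y\|x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x},\qquad d_{1+\rho}(x\|a)=\frac1\rho\ln\Big[\frac{x^{1+\rho}}{a^\rho}+\frac{(1-x)^{1+\rho}}{(1-a)^\rho}\Big],$$
with $d_1=d$. For vectors, $D$ and $D_{1+\rho}$ denote the sums over links. The maximum $\vee$ and inequalities between vectors are coordinatewise.

Let $Q=\prod_e[a_e,\frac12]$. Fix an integer $W$ with $Wg_e\ge1$ and $Wh_e\ge1$ for all $e$. For $\theta,u\in Q$, put
$$v_\theta(w)=a\vee(\theta-wg),\qquad r_u(w)=a\vee(u-wh),\qquad S_\theta(w)=\int_0^wD\big(a\|v_\theta(w')\big)\,dw'.$$
Time $w$ is measured in units of $m$ rounds. The function $v_\theta$ is the fastest *climb* to $\theta$, read backwards from its end, and $r_u$ is the fastest *retreat* from $u$. For $w\le W$, let $z_{\theta,w}$ be the last $w$ of the climb followed by the retreat $r_\theta$. That is, $z_{\theta,w}(w')$ equals $v_\theta(w-w')$ for $w'\le w$ and $r_\theta(w'-w)$ afterwards.

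For $s\ge0$ and a continuous *profile* $z:[0,2W]\to Q$, let
$$J_\rho(z)=\int_0^{2W}D_{1+\rho}\big(z(w)\|a\big)\,dw,\qquad \Psi(s,z)=\inf_{\rho>0}\Big[\Big(1+\frac1\rho\Big)s+J_\rho(z)\Big].$$
Define
$$\Lambda_{\rm bud}(\theta)=pS_\theta(W),\qquad \Lambda_{\rm ad}(\theta)=\max_{0\le w\le W}\Psi\big(pS_\theta(w),r_{v_\theta(w)}\big),\qquad \Lambda_{\rm ob}(\theta)=\Psi\big(pS_\theta(W),z_{\theta,W}\big),$$
and, for each class,
$$\Lambda_*=\max_{P\in\mathcal P}\ \inf_{\theta\in B_P\cap Q}\Lambda_*(\theta).$$

**Theorem 1 (Lifetime).** *Under (A1)–(A3), for each $*\in\{\mathrm{bud},\mathrm{ad},\mathrm{ob}\}$,*
$$\lim_{m\to\infty}\frac1m\ln N_*(m)=\Lambda_* .$$

The theorem follows from the next two statements.

**Proposition 1 (Guard).** *Assume (A1)–(A3) and let $0<\Lambda<\Lambda_*$. For large $m$, one guard of class $*$ lasts $N$ rounds for every $N\in[m^2,e^{m\Lambda}]$. Its risk over an infinite run is $e^{-\Omega(m)}$. Its throughput guarantee also holds on every network with $x_t\le a$ for all $t$.*

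**Proposition 2 (Converse).** *Assume (A1)–(A3) and let $\Lambda>\Lambda_*$. For large $m$, no guard of class $*$ lasts $N$ rounds for any $N\ge e^{m\Lambda}$.*

### C. Limiting cases

**Corollary 1.** *(i) For every network,*
$$\Lambda_{\rm bud}\le\Lambda_{\rm ad}\le\Lambda_{\rm bud}+\sum_e\frac{\ln(1/a_e)}{2h_e}.$$
*(ii) For one link with bad set $(b,\frac12]$ and $b>a$, the exponents are those of Sec. II A. Let $I=(b-a)^3/[6ga(1-a)]$. As $b\downarrow a$,*
$$\Lambda_{\rm bud}/I\to p,\qquad\Lambda_{\rm ad}/I\to p+g/h,\qquad\Lambda_{\rm ob}/I\to\big(\sqrt p+\sqrt{1+g/h}\,\big)^2 .$$

**Proposition 3 (No recovery).** *Assume (A1)–(A3), but with every $h_e=0$. Suppose that some $B_P$ is disjoint from a neighbourhood of $a$. For large $m$, one guard of class ad lasts $N$ rounds for every $N\ge m^2$.*

**Remark 1 (Other local tests).** For Werner link pairs, Proposition 2 still holds if each check may be any adaptively chosen separable measurement on that pair. This covers local operations with classical communication.

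## Appendix A: Statements and proofs

Throughout, $n=Wm$. Asymptotic notation refers to $m\to\infty$ and is uniform in $N$, the guard and the network's strategy. Besides the Chernoff, Hoeffding, Azuma and Ville inequalities, we use the standard bound
$$\mathbb P\big(\mathrm{Bin}(\ell,x)=k\big)\ge(\ell+1)^{-1}e^{-\ell\,d(k/\ell\|x)}. \tag{A1}$$

### 1. The function $\Psi$

For a link with nominal level $a$, let $y_\rho(x)$ be the probability whose odds are $[x/(1-x)]^{1+\rho}[(1-a)/a]^\rho$. Then $y_\rho(x)\ge x$ for $x\ge a$, and $y_\rho(a)=a$. Apply $y_\rho$ to vectors coordinatewise, and for a profile $z$ put $c_\rho=\int D(y_\rho(z)\|z)$.

**Lemma 1.**

*(i) For bounded $s$ and each $\varepsilon>0$, restricting $\rho$ to a suitable compact subinterval of $(0,\infty)$ changes $\Psi(s,z)$ by at most $\varepsilon$, uniformly in $s$ and $z$. Hence $\Psi$ is uniformly continuous for bounded $s$, with the supremum norm on $z$.*

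*(ii) For $s,\varepsilon>0$ there is $\rho>0$ with $c_\rho\le s$ and $s-c_\rho+\int D(y_\rho(z)\|a)\ge\Psi(s,z)-\varepsilon$.*

*(iii) If $z=z_{\theta,W}$ and $s\le S_\theta(W)$, the infimum may be restricted to $\rho\le1$.*

*Proof.* Let $H(\rho)=(1+1/\rho)s+J_\rho(z)$.

(i) The divergence $d_{1+\rho}(x\|a)$ is nondecreasing in $\rho$, and jointly continuous for $\rho\ge0$ and $x\in[a,\frac12]$. For $\rho>\rho_1$ we therefore have $H(\rho_1)\le H(\rho)+s/\rho_1$. For $\rho<\rho_0$ we have $H(\rho_0)\le H(\rho)+J_{\rho_0}-J_0$. Both errors are uniformly small for large $\rho_1$ and small $\rho_0$. On $[\rho_0,\rho_1]$, the values $H(\rho)$ are uniformly equicontinuous in $(s,z)$.

(ii) The law with parameter $y=y_\rho(x)$ equals $P_x^{1+\rho}P_a^{-\rho}e^{-\rho d_{1+\rho}(x\|a)}$, where $P_x$ and $P_a$ are Bernoulli laws. Taking logarithms and averaging under this law gives
$$d(y\|a)=(1+1/\rho)\,d(y\|x)+d_{1+\rho}(x\|a).$$
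Thus $s-c_\rho+\int D(y_\rho(z)\|a)=H(\rho)-(s-c_\rho)/\rho$. The function $c_\rho$ is continuous and $c_0=0$. If $c_\rho=s$ for some $\rho$, take that value. Otherwise $c_\rho<s$ for all $\rho$, and we take $\rho=s/\varepsilon$.

(iii) Differentiation gives $H'(\rho)=(c_\rho-s)/\rho^2$. For $x\in[a,\frac12]$, let $\lambda\le0$ be the log-odds of $x$, let $\lambda-\Delta$ be the log-odds of $a$, and let $V(\lambda)=e^\lambda/(1+e^\lambda)^2$. Then
$$d(y_\rho(x)\|x)=\int_0^{\rho\Delta}t\,V(\lambda+t)\,dt,\qquad d(a\|x)=\int_0^\Delta t\,V(\lambda-t)\,dt .$$
Since $V(\lambda+t)\ge V(\lambda-t)$, for $\rho\ge1$ we get $c_\rho\ge S_\theta(W)\ge s$. So $H$ is nondecreasing on $[1,\infty)$. ∎

### 2. The guard: proof of Proposition 1

We treat the classes ad and ob together, and class bud at the end.

**Parameters.** Fix a path $P$ that attains $\Lambda_*$. If $x\in B_P$, then $a\vee x\in B_P\cap Q$ by (A2). Round the points of $B_P\cap Q$ down to a fine grid based at $a$. By Lemma 1(i), this gives a finite set $\Theta\subset Q$ with two properties:

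- every $x\in B_P$ has $a\vee x\ge\theta$ for some $\theta\in\Theta$;
- $\Lambda_*(\theta)>\Lambda$ for every $\theta\in\Theta$.

In particular $a\notin\Theta$. By continuity we can choose $q\in(0,p)$, $\varepsilon>0$ and, for each $\theta\in\Theta$, a time $w\in(0,W)$ such that
$$u:=v_\theta(w)\ne a,\qquad s:=qS_\theta(w)-\varepsilon>0,\qquad\Psi(s,z)>\Lambda+2\varepsilon .$$
Here $z=r_u$ in class ad and $z=z_{\theta,w}$ in class ob. Take $\rho$ from Lemma 1(ii), and a link $e^*$ with $u_{e^*}>a_{e^*}$. We suppress the dependence on $\theta$.

**Dangerous rounds.** In class ad, call round $\sigma$ *dangerous* for $\theta$ if $a\vee x_\sigma\ge u$. In class ob, call it dangerous if $a\vee x_{\sigma+\lfloor wm\rfloor}\ge\theta$. In both cases this event does not depend on the $U_{e,i}$ with $i\ge\sigma$. This is the only place where obliviousness is used.

Let $\ell=\lceil\sqrt m\rceil$. Starting at $\sigma$, cut time into blocks $k=0,\dots,K$ of $\ell$ rounds each, with $K=\lfloor2n/\ell\rfloor$. The sequence $a\vee x_t$ also obeys (A3). So if $\sigma$ is dangerous, then throughout block $k$,
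$$a\vee x_i\ge z_k:=a\vee\big(z(k\ell/m)-C\ell/m\big),$$
where the constant $C$ depends only on $g$ and $h$.

**The rule.** Round $t$ is *scheduled* if $\lfloor qt\rfloor>\lfloor q(t-1)\rfloor$. Any $\ell$ consecutive rounds contain at least $q\ell-1$ scheduled ones. Round $t$ is *calm* if $t>3n$ and, in every $\ell$ consecutive rounds within $[t-3n,t-1]$, each link $e$ fails at most a fraction $a_e+m^{-1/8}$ of its scheduled checks.

An *alarm* of type $\theta$ starts at $\sigma$ if all of the following hold:

1. Link $e^*$ fails every scheduled check in block $0$.
2. In each block $k=1,\dots,K$, each link with $z_{k,e}>a_e$ fails at least $\ell\,y_\rho(z_{k,e})$ checks.
3. A fresh coin with heads probability $e^{-m(s-c_\rho)}$ shows heads.

Let $T$ be the first round in which an alarm is completed. The guard serves round $t$ over $P$ if $t$ is unscheduled, calm and at most $T$. Otherwise it tests. Condition 1 prevents every round of blocks $1,\dots,K$ from being calm, so the checks in condition 2 are actually made.

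**Throughput.** Suppose $x_t\le a$ for all $t$. Apply the Chernoff bound to each link and block in condition 2. The exponents form a Riemann sum, so a given alarm has probability at most
$$\exp\Big\{-m\Big[s-c_\rho+\int D(y_\rho(z)\|a)\Big]+o(m)\Big\}\le e^{-m(\Lambda+\varepsilon)+o(m)} .$$
Hence $T>e^{m\Lambda}$ with probability $1-o(1)$.

By Hoeffding's inequality, a round $t>3n$ fails to be calm with probability at most $3n|\mathcal E|e^{-2(q\ell-1)m^{-1/4}}=o(1)$. For $N\ge m^2$, Markov's inequality then shows that, with probability $1-o(1)$, at most $(p-q)N$ of the first $N$ rounds are not calm. At most $qN$ are scheduled. So the guard lasts $N$ rounds.

**Dangerous rounds are few.** Now take any network allowed by the class, and fix $\theta$. Let $G_\sigma$ be the event that $\sigma$ is dangerous and $\sigma\le T$.

Let $C_\sigma$ be the event that conditions 1–3 hold with "fails" replaced by $U_{e^*,i}\le a_{e^*}$ in block $0$, and by $U_{e,i}\le z_{k,e}$ in block $k\ge1$. This event is independent of $G_\sigma$. There are $O(\sqrt m)$ blocks, so Eq. (A1) gives
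$$\mathbb P(C_\sigma)\ge a_{e^*}^{\ell}\,e^{-mc_\rho-o(m)}\,e^{-m(s-c_\rho)}=e^{-ms-o(m)} .$$
For large $m$, the true levels on $G_\sigma$ are at least these comparison values. Hence $G_\sigma\cap C_\sigma$ implies $\sigma\le T<\sigma+3n$. At most $3n$ values of $\sigma$ can satisfy this, so
$$\sum_\sigma\mathbb P(G_\sigma)\le3n\,e^{ms+o(m)} . \tag{A2}$$

**Each dangerous round is unlikely to cause harm.** Suppose a bad pair is served in round $t$. Then $a\vee x_t\ge\theta$ for some $\theta\in\Theta$, and $a\vee x_{t-j}\ge v_\theta(j/m)$ for $0\le j\le n$. In particular $G_\sigma$ holds for $\sigma=t-\lfloor wm\rfloor$.

For each complete block $k$ within $[\sigma,t-1]$, let $v_k$ be the minimum of this lower bound over the block. Consider a link with $v_{k,e}>a_e+m^{-1/8}$. Because $t$ is calm, at most a fraction $a_e+m^{-1/8}$ of the block's scheduled rounds have $U_{e,i}\le v_{k,e}$.

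Let $A_\sigma$ be the event that this holds for all such blocks and links. It is independent of $G_\sigma$, and the Chernoff bound gives
$$\mathbb P(A_\sigma)\le\prod_{k,e}e^{-(q\ell-1)\,d(a_e+m^{-1/8}\|v_{k,e})}=e^{-mqS_\theta(w)+o(m)} . \tag{A3}$$
Since $qS_\theta(w)=s+\varepsilon$, Eqs. (A2) and (A3) bound the total risk by
$$\sum_\theta\sum_\sigma\mathbb P(G_\sigma)\,\mathbb P(A_\sigma)\le e^{-m\varepsilon+o(m)} .$$

**Class bud.** Choose $\Theta$ in the same way. Take $w=W$, and $q<p$ and $\varepsilon>0$ with $qS_\theta(W)>\Lambda+\varepsilon$ on $\Theta$. Drop the alarms and set $T=\lfloor e^{m\Lambda}\rfloor$. By Eq. (A3), each round up to $T$ has risk at most $e^{-m(\Lambda+\varepsilon)+o(m)}$ on every adaptive network. These risks sum to $e^{-\Omega(m)}$. The throughput argument is unchanged. ∎

### 3. Preparing the converse

Let $\Lambda>\Lambda_*$, and suppose that a guard of class $*$ lasts $N\ge e^{m\Lambda}$ rounds. For each path choose $\theta_P\in B_P\cap Q$ with $\Lambda_*(\theta_P)<\Lambda$, and write $v_P=v_{\theta_P}$. For $0\le j\le n$ put
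$$s_P(j)=p'S_{\theta_P}(j/m)+2\varepsilon,\qquad\kappa_P(j)=e^{ms_P(j)}/N .$$

By Lemma 1 we can fix $p'\in(p,1)$ and $\varepsilon>0$ so that $s_P(j)\le\Lambda-\varepsilon$ for all $P$ and $j$. Hence $\kappa_P(j)\le e^{-m\varepsilon}$. In classes ad and ob we can also ensure that
$$(1+1/\rho)\,s_P(j)+J_\rho(z)\le\Lambda-\varepsilon$$
in the following cases:

- in class ad, for every $P$ and $j$, with $z=r_{v_P(j/m)}$ and some $\rho$ in a fixed compact subinterval of $(0,\infty)$;
- in class ob, for every $P$ and $j=n$, with $z=z_{\theta_P,W}$ and a fixed $\rho=\rho_P\in(0,1]$.

In these cases,
$$N\,\kappa_P(j)^{1+\rho}\,e^{\rho mJ_\rho(z)}\le e^{-\rho m\varepsilon}. \tag{A4}$$

All likelihood ratios below are taken against the stable network. Let $L_{P,t}(j)$ be the likelihood ratio of the checks made in rounds $t-j,\dots,t-1$, for the levels $x_{t-i}=v_P(i/m)$. Call $t\in(n,N]$ *exposed* if it is served and
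$$\kappa_P(j)\,L_{P,t}(j)\ge e^{m\varepsilon}/N\qquad\text{for all }P\text{ and all }0\le j\le n. \tag{A5}$$

**Lemma 2 (Many rounds are exposed).** *Let $\eta=(1-p/p')/2$. On the stable network, at least $\eta N$ rounds are exposed with probability at least $1-\beta-o(1)$.*

*Proof.* We use the classical rising-sun covering argument. Call $t\le N$ *crowded* if more than a fraction $p'$ of some interval ending at $t$ is tested. Take such an interval for the last crowded round, and repeat to its left. This covers the crowded rounds by disjoint intervals of test density above $p'$. If at most $pN$ rounds are tested, at most $pN/p'=(1-2\eta)N$ are therefore crowded.

Let $t>n$ be uncrowded. The one-round interval shows that $t$ is served. Let $\chi_i$ indicate a test in round $i$. The numbers $k_i=D(a\|v_P(i/m))$ are nonnegative and nonincreasing, so summation by parts gives
$$\sum_{i=0}^j\chi_{t-i}k_i\le p'\sum_{i=0}^jk_i\le k_0+p'mS_{\theta_P}(j/m).$$

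For every fixed $t$, the quantity $\ln L_{P,t}(j)+\sum_{i=1}^j\chi_{t-i}k_i$ is a sum of at most $n$ bounded martingale differences. By Azuma's inequality, it is below $-m\varepsilon/2$ for some $P$ and $j$ with probability $e^{-\Omega(m)}$. By Markov's inequality, with probability $1-o(1)$ this happens for only $o(N)$ rounds. Every other uncrowded $t>n$ satisfies Eq. (A5) for large $m$, and $n=o(N)$. ∎

**Lemma 3 (Likelihood ratios stay small).** *Assign fixed levels $z_i\in Q$ to finitely many rounds, and let $L$ be the running likelihood ratio of the checks made in those rounds. On the stable network,*
$$\mathbb P(\sup L\ge\lambda)\le\lambda^{-(1+\rho)}\exp\Big[\rho\sum_iD_{1+\rho}(z_i\|a)\Big].$$

*Proof.* The process $L^{1+\rho}\exp[-\rho\sum\chi_iD_{1+\rho}(z_i\|a)]$, with the sum over the rounds so far, is a nonnegative martingale of mean one. Apply Ville's inequality. ∎

When the $z_i$ sample one of our profiles at spacing $1/m$, the sum in Lemma 3 is $mJ_\rho(z)+O(1)$.

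Our attacks keep a private *flag*. It is raised at most once, and only in a round in which a bad pair is served. Given the record before round $t$, let $f_t$ be the probability that the flag is already raised. Given also the decision in round $t$, let $\mu_t$ be the probability that it is raised in that round. Fix $\gamma\in(0,1)$ with $\beta+\alpha/(1-\gamma)<1$.

**Lemma 4 (First harm).** *If the guard is safe, then $\mathbb E\sum_t\mu_t\le\alpha$ and $\mathbb P(\exists t:f_t>1-\gamma)\le\alpha/(1-\gamma)$.*

*Proof.* The expectation is the probability that the flag is ever raised. If $t^*$ is the first round with $f_{t^*}>1-\gamma$, that probability is at least $\mathbb E[f_{t^*};t^*<\infty]\ge(1-\gamma)\,\mathbb P(t^*<\infty)$. ∎

### 4. Proposition 2 for class bud

A *tent* $(P,t)$ has levels $v_P(j/m)$ in round $t-j$ and $r_{\theta_P}(j/m)$ in round $t+j$, for $j\ge0$. It differs from $a$ only inside $[t-n,t+n]$.

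On the oblivious network consisting of this one tent, the probability of a bad pair in round $t$ is at least
$$\mathbb E_{\rm stable}\big[L_{P,t}(n);\ t\text{ is exposed and served over }P\big].$$
On that event $L_{P,t}(n)\ge e^{-m(\Lambda-2\varepsilon)}$. Average over $P$, sum over $t$ and use Lemma 2. The sum that defines class bud is then at least
$$(1-\beta-o(1))\,\eta\,e^{2m\varepsilon}/|\mathcal P|>m^2 ,$$
a contradiction. ∎

### 5. Proposition 2 for class ad

**Hidden states.** In each round the network is in one of the following states.

- *Climbing* towards $(P,t)$. The level in round $t-j$ is $v_P(j/m)$, for $j=n,\dots,0$.
- *Retreating* from $(P,t,j)$, where $t-j$ was the last climbing round. The level $k$ rounds later is $r_{v_P(j/m)}(k/m)$, for $k=1,\dots,n$.
- *Idle*, with or without the flag. The level is $a+\zeta\xi$, where $\xi\in\{\pm1\}^{\mathcal E}$ is drawn afresh and $\zeta=\min_e\min(g_e,h_e)/(2m)$.

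Climbs start at $a$ and retreats end at $a$, so all transitions below obey (A3). The flag is raised if the network is climbing towards $(P,t)$ in round $t$ and the guard serves over $P$.

Call climbing and retreating states *busy*. The *weight* of a state is its conditional probability given the record. Given the record, the guard's decision is independent of the hidden state. So the network can compute all weights without knowing the guard's strategy.

**The strategy.** Let $\delta=(\zeta/2)^{|\mathcal E|}/2$, which is only polynomially small in $m$. The network starts idle and unflagged. Before each round $i\le N$ it does the following.

1. A finished climb starts to retreat, and a finished retreat becomes idle. If an unfinished climb towards $(P,t)$ has weight above $\kappa_P(t-i)$, it starts to retreat with the probability that leaves its weight equal to $\kappa_P(t-i)$.
2. If the total busy weight exceeds $\delta/2$, or if $f_i>1-\gamma$, the attack *stops* and the levels are frozen for ever.
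3. Otherwise, if $i+n\le N$, the unflagged idle state starts a climb towards $(P,i+n)$, for each $P$, with the probability that gives this climb weight $\kappa_P(n)$.

The levels are also frozen after round $N$. Step 3 is possible for large $m$, because the unflagged idle weight is at least $\gamma-\delta/2$ and $\kappa_P(n)\le e^{-m\varepsilon}$. After it, the total busy weight $\pi$ is at most $\delta$.

**The record is exactly that of a stable network.** When idle, the network draws $\xi$ with probability $2^{-|\mathcal E|}\big(1+\sum_{A}b_A\prod_{e\in A}\xi_e\big)$. The sum is over nonempty $A\subseteq\mathcal E$, and
$$b_A=-\frac{\zeta^{-|A|}}{1-\pi}\sum_{\text{busy states}}(\text{weight})\prod_{e\in A}(x_e-a_e).$$
This is a probability law, because $|b_A|\le2\delta\zeta^{-|\mathcal E|}=2^{-|\mathcal E|}$.

By construction, $\mathbb E\big[\prod_{e\in A}(x_{e,i}-a_e)\mid\text{record}\big]=0$ for every nonempty $A$. By assumption (A1), the same holds with each $x_{e,i}$ replaced by its failure indicator. These moments determine the law of the indicators. Given the record, they are therefore independent with means $a_e$.

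This has two consequences. The record can be coupled with that of the stable network so that the two agree until the attack stops. Also, Bayes' rule multiplies the weight of each busy state by exactly its likelihood ratio against $a$.

**The busy weight stays small.** In any round there are $O(m^2)$ busy states, and each climb has weight at most $e^{-m\varepsilon}$. So the busy weight can exceed $\delta/2$ only if some retreat has weight $\Omega(\delta/m^2)$.

The retreat from $(P,t,j)$ starts with weight at most $\kappa_P(j)/\prod_ea_e$, because one round's likelihood ratio is at most $1/\prod_ea_e$. By Lemma 3, its weight reaches $\Omega(\delta/m^2)$ with probability at most
$$m^{O(1)}\,\kappa_P(j)^{1+\rho}\exp\big[\rho mJ_\rho(r_{v_P(j/m)})\big].$$
There are at most $|\mathcal P|N(n+1)$ retreats. By Eq. (A4), these probabilities sum to $o(1)$.

**Conclusion.** Combine this with Lemmas 2 and 4. With probability at least $1-\beta-\alpha/(1-\gamma)-o(1)$, which is bounded away from zero, the attack does not stop and at least $\eta N$ rounds are exposed.

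On this event, let $t$ be exposed and served over $P$. Then $\mu_t$ is the weight of the climb towards $(P,t)$. Let $t-j$ be the last round before which that weight was set to $\kappa_P(j)$, in step 1 or step 3. By Eq. (A5),
$$\mu_t=\kappa_P(j)\,L_{P,t}(j)\ge e^{m\varepsilon}/N .$$
Hence $\mathbb E\sum_t\mu_t=\Omega(e^{m\varepsilon})$, which contradicts Lemma 4. ∎

### 6. Proposition 2 for class ob

**The network.** Cut $[1,N]$ into blocks of $M=\lceil8n/\eta\rceil$ rounds. Call $t$ *central* if $[t-n,t+n]$ lies within one complete block. At most $2nN/M+M\le\eta N/2$ rounds are not central.

Independently in each block, the network plants at most one tent. It chooses $(P,t)$, for central $t$, with probability $\kappa_P(n)$. Elsewhere its level is $a$. Each block offers at most $R=|\mathcal P|M=O(m)$ tents. The flag is raised the first time the guard serves round $t$ over $P$ while the tent $(P,t)$ is planted.

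**The record is close to that of a stable network.** Imagine that every round is checked. A block's likelihood ratio is then $1+X$, where
$$X=\sum_{P,t}\kappa_P(n)(\bar L_{P,t}-1)$$
and $\bar L_{P,t}$ is the likelihood ratio of the whole tent. On the stable network, $\mathbb EX=0$.

Let $\varphi(y)=\min(|y|,y^2)$. We use three elementary inequalities:

- $\sqrt{1+X}\ge1+X/2-\varphi(X)/2$;
- $\varphi(\sum_iy_i)\le R^2\sum_i\varphi(y_i)$, for at most $R$ terms;
- $\varphi(y)\le|y|^{1+\rho}$, for $0<\rho\le1$.

With $\rho=\rho_P$ we also have
$$\mathbb E|\bar L_{P,t}-1|^{1+\rho}\le1+\mathbb E\bar L_{P,t}^{1+\rho}=O\big(e^{\rho mJ_\rho(z_{\theta_P,W})}\big).$$
By Eq. (A4), the sum of $\mathbb E\varphi(X)$ over all blocks is $o(1)$. The Hellinger affinity $\prod_{\rm blocks}\mathbb E\sqrt{1+X}$ therefore tends to one. So the two laws of the outcomes, and hence of the guard's record, are within $o(1)$ in total variation.

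**Conclusion.** Given the record, the choices in different blocks remain independent, because the likelihood factorises. Let $t$ be central and served over $P$, and let $t_0$ be the first round of its block. Then
$$\mu_t=(1-f_{t_0})\,\kappa_P(n)L_{P,t}(n)/Z_t .$$
The normaliser $Z_t$ is at most $1$ plus the sum, over the block's tents, of prior probability times running likelihood ratio. By Lemma 3 and Eq. (A4), on the stable network all these products stay below $1/R$, in all blocks, with probability $1-o(1)$. In that case $Z_t\le2$ for all $t$.

Transfer this event and that of Lemma 2 to the planted network, and apply Lemma 4. With probability at least $1-\beta-\alpha/(1-\gamma)-o(1)$, at least $\eta N/2$ rounds have $\mu_t\ge\gamma e^{m\varepsilon}/(2N)$. Again $\mathbb E\sum_t\mu_t=\Omega(e^{m\varepsilon})$, a contradiction. This completes the proofs of Proposition 2 and Theorem 1. ∎

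### 7. Limiting cases

*Proof of Corollary 1.* (i) The choice $w=W$ gives the lower bound. For the upper bound, $d_{1+\rho}(x\|a_e)\le\ln(1/a_e)$, and a retreating link exceeds $a_e$ for a time at most $1/(2h_e)$. Now let $\rho\to\infty$.

(ii) For one link, change the integration variable from time to level. Each $\Lambda_*(\theta)$ is then seen to be nondecreasing. It is also continuous, so $\Lambda_*=\Lambda_*(b)$, which gives the formulas of Sec. II A.

As $x\to a$, uniformly for bounded $\rho$,
$$d(a\|x)\sim\frac{(x-a)^2}{2a(1-a)},\qquad d_{1+\rho}(x\|a)\sim(1+\rho)\frac{(x-a)^2}{2a(1-a)} .$$
Put $k=g/h$ and $\nu=[(u-a)/(b-a)]^3$. Divided by $I$, the bracket in $\Lambda_{\rm ad}$ tends to
$$(1+1/\rho)\,p\,(1-\nu)+(1+\rho)\,k\,\nu ,$$
uniformly in $\nu$. At $\rho=p/k$ this equals $p+k$ for every $\nu$. At $\nu=k/(p+k)$ its minimum over $\rho$ is also $p+k$.

Divided by $I$, the bracket in $\Lambda_{\rm ob}$ tends to $(1+1/\rho)p+(1+\rho)(1+k)$, whose minimum is $(\sqrt p+\sqrt{1+k})^2$. In both lower bounds, very small $\rho$ is excluded by the first term, and very large $\rho$ by the monotonicity of $J_\rho$. The limit of $\Lambda_{\rm bud}/I$ is immediate. ∎

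*Proof of Proposition 3.* By (A2) there is $\varepsilon>0$ such that every $x\in B_P$ has $x_e>a_e+3\varepsilon$ for some $e$. Schedule tests at a density $q<p$ as before. Serve an unscheduled round $t>3n$ over $P$ exactly when, in every interval of at least $\ell$ rounds ending at $t-1$, each link fails at most a fraction $a_e+\varepsilon$ of its scheduled checks.

On the stable network, a round violates this condition with probability at most $|\mathcal E|\sum_{j\ge\ell}e^{-2\varepsilon^2(qj-1)}=o(1)$. By Markov's inequality, the guard lasts $N$ rounds for every $N\ge m^2$.

On any network, let $\sigma_e$ be the first round in which $x_e\ge a_e+2\varepsilon$. It is determined before that round's checks, and the level never falls afterwards. A bad delivery in round $t$ requires, for some $e$, that $t-\sigma_e\ge\min(3n,\varepsilon m/g_e-1)$ and that $[\sigma_e,t-1]$ passes the condition. Conditioning on $\sigma_e$ and summing Hoeffding's bound over $t$ gives a total risk of $e^{-\Omega(m)}$. ∎

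*Proof of Remark 1.* Let $\{M_o\}$ be a separable measurement and $u_o=\langle\Phi^+|M_o|\Phi^+\rangle$. Product states have fidelity at most $\frac12$ with $\Phi^+$, so $u'_o:=\frac12\mathrm{Tr}M_o-u_o\ge0$. Both $(u_o)$ and $(u'_o)$ sum to one. On a Werner pair of level $x$, outcome $o$ has probability $(1-x)u_o+xu'_o$. The measurement is therefore a randomised function of a virtual Pauli check.

An adaptive network knows $x$ and sees the measurement and its outcome. It can draw the virtual check from its conditional law and run the attack above on the virtual record. The joint law is that of a guard which makes Pauli checks and post-processes them. ∎
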